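# Showing Actions Instead of Perturbing Policies: The Dirichlet Mechanism Is Inadmissible under Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In privacy-preserving kickstarting, a teacher protects its policy by passing it through the Dirichlet mechanism before showing it to a student. We ask whether this is any more private than letting the student watch the teacher act. It is not. A Dirichlet demonstration with concentration $k$ has the mean and covariance of the empirical frequency of $k+1$ sampled actions. We prove that, at every Rényi order $\alpha\ge1$ and for every pair of policies, it leaks at least as much as $\frac{k^2}{2}\psi'(k/2)>k+1$ actions, where $\psi'$ is the trigamma function. This exchange rate is sharp. Hence, for every real $k>0$ and every adjacency relationship, sharing actions gives the same mean and covariance at a smaller Rényi privacy loss. We then show that if a fixed sequence of Dirichlet demonstrations is $(\epsilon,\delta)$-differentially private, the matching sequence of sampled actions is $(\epsilon,5.7\delta)$-differentially private, however long the sequence is. Finally, the exchange rate always exceeds two, so driving $k$ toward zero does not stop a teacher from spending its privacy budget.

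## 1 Introduction

Kickstarting speeds up reinforcement learning by letting a student query the policy of a trained teacher [9]. Because the answers can disclose sensitive information, Gohari, Chen, Wu, Hale, and Topcu [1] proposed to randomize them with the Dirichlet mechanism [2]. This mechanism is unbiased, always returns a valid policy, and has a single parameter $k$ that trades accuracy for privacy. It has also been applied to Markov decision processes [3] and data-driven Markov chains [4].

A policy, however, comes with its own source of randomness. The teacher could draw a few actions and show them unaltered. Their empirical frequency is also unbiased, is also a valid policy, and also becomes less private as it becomes more accurate. This suggests a question: *how many unprotected actions does one protected demonstration cost, and is it worth that many?*

Our first contribution is the exact exchange rate under Rényi differential privacy. In accuracy, a Dirichlet demonstration is worth $k+1$ actions. In privacy, it costs at least
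$$\kappa(k):=\frac{k^2}{2}\,\psi'\!\left(\frac k2\right)>\max\{2,\,k+1\}$$
actions, and no larger number is valid for all policies. The Dirichlet mechanism is therefore inadmissible: one alternative improves its privacy for all pairs of policies and all orders at once, without changing its mean or covariance. For integer $k$, we show that this alternative cannot be improved in the same way.

Our second contribution treats $(\epsilon,\delta)$-differential privacy, the notion used in [1]. Post-processing cannot settle this case, because in general the actions cannot be simulated from the Dirichlet demonstration. We instead prove a stochastic ordering between the two privacy losses. It transfers every $(\epsilon,\delta)$ guarantee with the same $\epsilon$ and a universal factor in $\delta$, and the factor does not accumulate across demonstrations. If no action has probability above $\rho$, the same guarantee covers $k+1/(4\rho)$ actions, so the gain in accuracy can be arbitrarily large.

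Both comparisons are with the *exact* privacy loss of the Dirichlet mechanism. No sharper analysis of that mechanism can reverse them.

## 2 Preliminaries

This section fixes notation, defines the two teachers that we compare, and recalls the privacy notions.

### 2.1 Notation

There are $m\ge2$ actions. We write $\Delta_m$ for the unit simplex and $\Delta_m^\circ$ for its points with positive entries. We identify a policy with a distribution over actions. Let $\Sigma(\pi):=\operatorname{diag}(\pi)-\pi\pi^\top$, $x_+:=\max\{x,0\}$, and $\psi:=(\log\Gamma)'$. We use the classical formula
$$\psi'(z)=\int_0^\infty e^{-zt}h(t)\,dt,\qquad h(t):=\frac{t}{1-e^{-t}}.\tag{1}$$

We also use the following chord bound. Suppose that $\pi\in\Delta_m^\circ$, $x\in\mathbb R^m\setminus\{0\}$, and $\sum_i\pi_ix_i=0$. Then $a:=\max_ix_i$ and $b:=-\min_ix_i$ are positive, and every convex $\varphi$ satisfies
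$$\sum_i\pi_i\varphi(x_i)\le\frac{b\,\varphi(a)+a\,\varphi(-b)}{a+b}.\tag{2}$$

### 2.2 Problem Statement

For $k>0$ and $\pi\in\Delta_m^\circ$, the Dirichlet mechanism $\mathrm{Dir}_k(\pi)$ has density $\Gamma(k)\prod_ix_i^{k\pi_i-1}/\Gamma(k\pi_i)$ on $\Delta_m$. Its mean is $\pi$ and its covariance is $\Sigma(\pi)/(k+1)$.

**Definition 1 (action sharing).** Fix a real number $\nu\ge1$. The mechanism $\mathrm{Act}_\nu(\pi)$ draws $N\in\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$ with $\mathbb EN=\nu$, and reveals $N$ independent actions drawn from $\pi$.

The student uses the empirical frequency of these actions as the demonstration. It has mean $\pi$ and covariance $\mathbb E[1/N]\,\Sigma(\pi)$. To match the Dirichlet mechanism, let $r$ be the fractional part of $k$ and set
$$\nu(k):=k+1+\frac{r(1-r)}{k+1}\le k+1+\frac1{4(k+1)}.\tag{3}$$
With $n=\lfloor k\rfloor+1$, this choice gives $\mathbb P(N=n+1)=r(n+1)/(n+r)$, so
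$$\mathbb E[1/N]=\frac1n-\frac{r}{n(n+r)}=\frac1{k+1}.$$

Thus $\mathrm{Act}_{\nu(k)}$ and $\mathrm{Dir}_k$ produce demonstrations with identical means and covariances. For integer $k$, the former shows exactly $k+1$ actions. The gradients of the cross-entropy loss of [9] and of the squared Euclidean loss are affine in the demonstration, so their means and covariances agree as well. Our problem is to compare the privacy of these two teachers.

### 2.3 Differential Privacy

For mutually absolutely continuous laws $P$ and $Q$, the privacy loss $\mathcal L(P\|Q)$ is the random variable $\log\frac{dP}{dQ}(Y)$ with $Y\sim P$. The Rényi divergences are
$$D_1(P\|Q):=\mathbb E\mathcal L,\qquad D_\alpha(P\|Q):=\frac{\log\mathbb Ee^{(\alpha-1)\mathcal L}}{\alpha-1}\quad(1<\alpha<\infty).$$
For $\epsilon\ge0$, let
$$\delta_\epsilon(P\|Q):=\sup_S\{P(S)-e^\epsilon Q(S)\}=\int_\epsilon^\infty e^{\epsilon-x}\,\mathbb P(\mathcal L\ge x)\,dx.\tag{4}$$

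**Definition 2 (differential privacy).** Fix a symmetric adjacency relationship on inputs. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\delta_\epsilon(M(X)\|M(X'))\le\delta$ for all adjacent $X,X'$. It is $(\alpha,\epsilon)$-Rényi differentially private [8] if $D_\alpha(M(X)\|M(X'))\le\epsilon$ for all adjacent $X,X'$.

We allow the teacher's policy to be any function $f(X)\in\Delta_m^\circ$ of the sensitive input. In [1], $X$ is an observation and $f$ is a Lipschitz network, but $X$ may equally be a training set. Our inequalities compare $(q,p)$ under one mechanism with $(p,q)$ under the other. This reversal is harmless because adjacency is symmetric.

## 3 Action-Sharing Teachers

In this section, we compute the exchange rate between Dirichlet demonstrations and actions. We need some facts about the trigamma function, which are proved in the Appendix.

**Lemma 1.** *The function $h$ is convex on $[0,\infty)$, with $h(0)=1$ and $h'(0)=1/2$. The function $v(z):=z^2\psi'(z)-z$ is decreasing and log-convex on $(0,\infty)$, and*
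$$v(z)\ge\frac12+\frac1{6(z+1)}.\tag{5}$$

Since $\kappa(k)=k+2v(k/2)$, the lemma and (3) give
$$\kappa(k)\ge k+1+\frac{2}{3(k+2)}>k+1+\frac1{4(k+1)}\ge\nu(k).\tag{6}$$
Moreover, $\psi'(z)=z^{-2}+\psi'(z+1)$ shows that $\kappa(k)>2$ and that $\kappa(k)\to2$ as $k\to0$.

**Theorem 1.** *For all $k>0$, $\nu\ge1$, $\alpha\in[1,\infty)$, and $p,q\in\Delta_m^\circ$,*
$$D_\alpha\big(\mathrm{Act}_\nu(q)\,\|\,\mathrm{Act}_\nu(p)\big)\le\frac{\nu}{\kappa(k)}\,D_\alpha\big(\mathrm{Dir}_k(p)\,\|\,\mathrm{Dir}_k(q)\big).\tag{7}$$
*The factor $\nu/\kappa(k)$ is optimal for each $m,k,\nu,\alpha$. In particular, if $\mathrm{Dir}_k\circ f$ is $(\alpha,\epsilon)$-Rényi differentially private, then $\mathrm{Act}_{\nu(k)}\circ f$ is $(\alpha,\epsilon\,\nu(k)/\kappa(k))$-Rényi differentially private, and $\nu(k)/\kappa(k)<1$.*

*Proof.* Write $\kappa=\kappa(k)$, $\Psi(\pi):=\sum_i\log\Gamma(k\pi_i)$, and $H(\pi):=\sum_i\pi_i\log\pi_i$. We first show that $\Psi-\kappa H$ is convex on $\Delta_m^\circ$.

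A nonzero tangent direction at $\pi$ has the form $(\pi_ix_i)_i$ with $\sum_i\pi_ix_i=0$. The second derivatives in this direction are
$$H''=\sum_i\pi_ix_i^2,\qquad \Psi''=kH''+\sum_iv(k\pi_i)x_i^2.\tag{8}$$
Let $x_i=a$ and $x_j=-b$ be the largest and smallest entries of $x$. By (2), $H''\le ab$. The AM–GM inequality and Lemma 1 give
$$v(k\pi_i)a^2+v(k\pi_j)b^2\ge2ab\sqrt{v(k\pi_i)v(k\pi_j)}\ge2ab\,v\!\left(\tfrac{k(\pi_i+\pi_j)}2\right)\ge2v(k/2)H''.$$
Hence $\Psi''\ge\kappa H''$, as claimed.

For $\alpha=1$, convexity yields
$$D_1(\mathrm{Dir}_k(p)\|\mathrm{Dir}_k(q))=\Psi(q)-\Psi(p)-\langle\nabla\Psi(p),q-p\rangle\ge\kappa D_1(q\|p),\tag{9}$$
because the same expression with $H$ in place of $\Psi$ equals $D_1(q\|p)$. The left side of (7) is $\nu D_1(q\|p)$, so (7) follows.

Now let $\alpha=1+t$ with $t>0$, and put $u_i:=q_i/p_i-1$, so that $\sum_ip_iu_i=0$. The right side of (7) is infinite unless $tu_i<1$ for all $i$, which we therefore assume. Define
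$$J(F):=F(p-t(q-p))-(1+t)F(p)+tF(q).$$
This quantity is nonnegative for convex $F$. Evaluating the Dirichlet integral gives
$$tD_\alpha(\mathrm{Dir}_k(p)\|\mathrm{Dir}_k(q))=J(\Psi)\ge\kappa J(H)=\kappa\sum_ip_iF_1(u_i),\tag{10}$$
where $F_1(u):=(1-tu)\log(1-tu)+t(1+u)\log(1+u)$.

We compare $F_1$ with $F_2(u):=(1+u)^{1+t}-1-(1+t)u$ on $(-1,1/t)$. Both functions and their first derivatives vanish at zero. Since $(1-tu)(1+u)^t\le e^{-tu}e^{tu}=1$,
$$F_1''(u)=\frac{t(1+t)}{(1-tu)(1+u)}\ge t(1+t)(1+u)^{t-1}=F_2''(u).$$
Thus $F_1\ge F_2$, and $J(H)\ge\sum_ip_iF_2(u_i)=e^{tD_\alpha(q\|p)}-1$.

The number $N$ of shared actions is a sum of independent Bernoulli variables with total mean $\nu$. Therefore
$$tD_\alpha(\mathrm{Act}_\nu(q)\|\mathrm{Act}_\nu(p))=\log\mathbb Ee^{NtD_\alpha(q\|p)}\le\nu\big(e^{tD_\alpha(q\|p)}-1\big)\le\nu J(H).$$
Together with (10), this proves (7).

For optimality, take $p$ with $p_1=p_2$ and let $q=p+s(1,-1,0,\dots,0)$. As $s\to0$, the action divergence is $\alpha\nu s^2/p_1+o(s^2)$, and the Dirichlet divergence is $\alpha k^2\psi'(kp_1)s^2+o(s^2)$. Their limiting ratio is $\nu/(k^2p_1\psi'(kp_1))$. This equals $\nu/\kappa$ when $m=2$, and tends to $\nu/\kappa$ as $p_1\uparrow1/2$ when $m>2$. ∎

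**Remark.** The teachers in [1] manage their budgets by shrinking $k$ geometrically, with $k=0$ standing for an output that ignores the policy. That output is not the limit of the schedule. By Theorem 1 with $\nu=1$, every demonstration with $k>0$ has Rényi divergence at least $2D_\alpha(q\|p)$. Thus $T$ independent demonstrations at one observation cost at least $2TD_\alpha(q\|p)$, however quickly $k$ decays.

We next show that action sharing is optimal to first order when privacy losses are small, and that it cannot be improved in turn.

**Theorem 2.** *Let $n$ be a positive integer, and let $U\subseteq\Delta_m^\circ$ be nonempty, convex, and relatively open. For each $p\in U$, let $M(p)$ be a law on $\Delta_m$ with mean $p$ and covariance at most $\Sigma(p)/n$ in the semidefinite order. Then, for all $p,q\in U$,*
$$D_2(\mathrm{Act}_n(q)\|\mathrm{Act}_n(p))\le e^{D_2(M(q)\|M(p))}-1.$$
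*If also $D_2(M(q)\|M(p))\le n\max\{D_2(q\|p),D_2(p\|q)\}$ for all $p,q\in U$, then $M(p)$ is the law of the empirical frequency of $n$ actions.*

*Proof.* We may assume that $\ell:=dM(q)/dM(p)$ exists and is square integrable, since otherwise the divergence is infinite. Put $u_i=q_i/p_i-1$, $\chi=\sum_ip_iu_i^2$, and $W(x)=n\sum_iu_ix_i$. The moment assumptions give $\mathbb E_{M(p)}W=0$, $\mathbb E_{M(q)}W=n\chi$, and $\mathbb E_{M(p)}W^2\le n\chi$. Hence
$$0\le\mathbb E_{M(p)}(\ell-1-W)^2\le e^{D_2(M(q)\|M(p))}-1-n\chi.\tag{11}$$
The action divergence equals $n\log(1+\chi)\le n\chi$, which proves the first claim.

For the second claim, let $q$ approach $p$ along a line, at distance $s$. The additional assumption makes the right side of (11) $O(s^3)$, so $\ell=1+W+o(s)$ in $L^1(M(p))$. The functions $w_p(x):=\prod_ip_i^{nx_i}$ satisfy $w_q/w_p=1+W+O(s^2)$ uniformly on $\Delta_m$. Therefore, for every Borel set $B$, the map $p\mapsto\int_Bw_p^{-1}\,dM(p)$ has zero derivative along every line in $U$.

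It follows that $M(p)=w_p\,\mu$ for one finite measure $\mu$. Since $M(p)$ has total mass one,
$$\int e^{n\langle\theta,x\rangle}\,\mu(dx)=\Big(\sum_ie^{\theta_i}\Big)^n$$
on the open set of $\theta\in\mathbb R^m$ whose softmax lies in $U$. By uniqueness of Laplace transforms, $\mu$ places the multinomial coefficients on the empirical frequencies of $n$ actions. ∎

## 4 Budget-Constrained Teachers

In this section, we compare the teachers when their budgets are stated in terms of $(\epsilon,\delta)$. A Rényi bound controls exponential moments of the privacy loss, whereas (4) requires its tail probabilities. We therefore work with a stronger ordering.

For $c\in\mathbb R$, let $g_c(x):=(x-c)_+^5$. We write $Y\preceq_5Y'$ if $\mathbb Eg_c(Y)\le\mathbb Eg_c(Y')$ for all $c$. Conditioning shows that this ordering is preserved by sums of independent variables. Define
$$\varphi_c(x):=g_c(x)-g_c(0)-xg_c'(0)=x^2R_c(x),\qquad R_c(x):=\int_0^1(1-s)g_c''(sx)\,ds.$$
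The function $\varphi_c$ is convex, and $R_c$ is nonnegative, nondecreasing, and convex.

We need two lemmas, both proved in the Appendix. The first is an instance of the interpolation method for infinitely divisible laws [19].

**Lemma 2.** *Let $Y_0,Y_1$ be infinitely divisible with no Gaussian parts, finite moments of all orders, and Lévy measures $\Pi_0,\Pi_1$. If $\mathbb EY_0\le\mathbb EY_1$ and $\int\varphi_c\,d\Pi_0\le\int\varphi_c\,d\Pi_1$ for all $c$, then $Y_0\preceq_5Y_1$.*

The second lemma accounts for the actions beyond the first $k$. For $z,y>0$ and $u\in\mathbb R$, set
$$\omega_z(y):=z\big(h(y/z)-1\big)e^{-y},\qquad I_{z,c}(u):=u^2\int_0^\infty R_c(uy)\,\omega_z(y)\,dy.$$
By Lemma 1, the ratio $\omega_z(y)/(ye^{-y})$ is nondecreasing in $y$ and at least $1/2$. By (1),
$$\int_0^\infty e^{-by}\omega_z(y)\,dy=\frac{v(z(1+b))}{(1+b)^2}\qquad(b\ge0).\tag{12}$$

**Lemma 3.** *Let $k>0$ and $\gamma:=1+\frac1{4(k+1)}$. For all $a,b>0$, $z,z'\in(0,k]$, and $c\in\mathbb R$,*
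$$I_{z,c}(a)+I_{z',c}(-b)\ge\gamma\,\frac{b\,\varphi_c(a)+a\,\varphi_c(-b)}{a+b}.$$

We can now order the two privacy losses.

**Theorem 3.** *Let $k>0$ and $p,q\in\Delta_m^\circ$, and let $\rho$ be the largest entry of $p$ and $q$. If*
$$1\le\nu\le k+\max\left\{1+\frac1{4(k+1)},\ \frac1{4\rho}\right\},\tag{13}$$
*then*
$$\mathcal L\big(\mathrm{Act}_\nu(q)\|\mathrm{Act}_\nu(p)\big)\preceq_5\mathcal L\big(\mathrm{Dir}_k(p)\|\mathrm{Dir}_k(q)\big).$$

*Proof.* Assume $p\ne q$, and put $u_i=q_i/p_i-1$ and $z_i=kp_i$. We bound the action loss by a compound Poisson variable and compare that variable with the Dirichlet loss through Lemma 2.

*The action loss.* Let $Z=\log(1+u_A)$ with $A\sim q$, and let $S_n$ be a sum of $n$ independent copies of $Z$. The action loss is $S_N$, and $\mathbb EZ=D_1(q\|p)\ge0$. Define $\mathcal Tg(x):=\mathbb Eg(x+Z)-g(x)$. Taylor's formula gives
$$\mathcal Tg_c(x)=g_c'(x)\,\mathbb EZ+\mathbb E\Big[Z^2\int_0^1(1-s)g_c''(x+sZ)\,ds\Big].$$
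This function is nondecreasing and convex, so $\mathcal T^2g_c\ge0$ by Jensen's inequality. The sequence $n\mapsto\mathbb Eg_c(S_n)$ has second differences $\mathbb E\,\mathcal T^2g_c(S_n)$, so its piecewise linear interpolation $F$ is convex. For an independent Poisson variable $N'$ with mean $\nu$,
$$\mathbb Eg_c(S_N)=F(\nu)\le\mathbb EF(N')=\mathbb Eg_c(S_{N'}).$$
Thus $S_N\preceq_5Y_0:=S_{N'}$.

The variable $Y_0$ has mean $\nu D_1(q\|p)$. Its Lévy measure $\Pi_0$ places mass $\nu q_i$ at each nonzero $\log(1+u_i)$. Using $(1+u)\log^2(1+u)\le u^2$, $\log(1+u)\le u$, and the monotonicity of $R_c$, we obtain
$$\int\varphi_c\,d\Pi_0\le\nu\sum_ip_i\varphi_c(u_i).\tag{14}$$

*The Dirichlet loss.* Represent $\mathrm{Dir}_k(p)$ as $(G_i/\sum_jG_j)_i$, where the $G_i$ are independent gamma variables with shapes $z_i$ and unit scale. Since $\sum_iz_iu_i=0$, the normalizing sum cancels from the likelihood ratio. The Dirichlet loss $Y_1$ is therefore
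$$Y_1=\mathbb EY_1+\sum_iu_i\xi_i,\qquad\xi_i:=-z_i\big(\log G_i-\psi(z_i)\big).\tag{15}$$
For $\theta<1$, the second derivative of $\log\mathbb Ee^{\theta\xi_i}$ is $z_i^2\psi'(z_i(1-\theta))$. Using (1) and integrating twice gives
$$\log\mathbb Ee^{\theta\xi_i}=\int_0^\infty(e^{\theta y}-1-\theta y)\,\frac{z_ie^{-y}+\omega_{z_i}(y)}{y^2}\,dy.$$
So $Y_1$ is infinitely divisible with no Gaussian part, and its Lévy measure $\Pi_1$ satisfies
$$\begin{aligned}\int\varphi_c\,d\Pi_1&=\sum_iz_iu_i^2\int_0^\infty R_c(u_iy)e^{-y}\,dy+\sum_iI_{z_i,c}(u_i)\\&\ge k\sum_ip_i\varphi_c(u_i)+\sum_iI_{z_i,c}(u_i).\end{aligned}\tag{16}$$
The last step is Jensen's inequality. By (14), (16), and Lemma 2, it remains to verify
$$\sum_iI_{z_i,c}(u_i)\ge(\nu-k)\sum_ip_i\varphi_c(u_i)\quad\text{and}\quad\mathbb EY_1\ge\nu D_1(q\|p).\tag{17}$$

*The case $\nu\le k+1+\frac1{4(k+1)}$.* All the terms $I_{z_i,c}(u_i)$ are nonnegative. Keep one with largest $u_i$ and one with smallest $u_i$. Lemma 3 and (2) then give the first inequality in (17). The second follows from (6) and (9).

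*The case $\nu\le k+\frac1{4\rho}$.* Let $y_0\in(7/4,2)$ solve $e^y=1+y+y^2$. The measure $\frac12ye^{-y}dy$ on $[0,y_0]$ has barycenter $1$, because
$$\int_0^{y_0}(y-1)ye^{-y}\,dy=1-e^{-y_0}(1+y_0+y_0^2)=0.$$
Its mass exceeds $\frac12(1-\frac{11}4e^{-7/4})>\frac14$. Since $\omega_z(y)\ge\frac12ye^{-y}$, Jensen's inequality gives
$$I_{z_i,c}(u_i)\ge\tfrac14\varphi_c(u_i)\ge\frac{p_i\varphi_c(u_i)}{4\rho},$$
which proves the first inequality in (17). On the segment from $p$ to $q$, all entries are at most $\rho$, so (5) and (8) give $\Psi''\ge(k+\frac1{2\rho})H''$. The argument for (9) then proves the second. ∎

To pass from this ordering to tail probabilities, we use the log-concavity argument of Pinelis [16].

**Theorem 4.** *For $j=1,\dots,T$, let $k_j,\nu_j,p^{(j)},q^{(j)}$ satisfy (13). Write $\mathbf{Act}(p):=\bigotimes_j\mathrm{Act}_{\nu_j}(p^{(j)})$ and $\mathbf{Dir}(p):=\bigotimes_j\mathrm{Dir}_{k_j}(p^{(j)})$, and similarly for $q$. Then, for all $\epsilon\ge0$ and $\alpha\in[1,\infty)$,*
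$$\delta_\epsilon(\mathbf{Act}(q)\|\mathbf{Act}(p))\le C\,\delta_\epsilon(\mathbf{Dir}(p)\|\mathbf{Dir}(q)),\qquad C:=5!\,(e/5)^5<5.7,$$
$$D_\alpha(\mathbf{Act}(q)\|\mathbf{Act}(p))\le D_\alpha(\mathbf{Dir}(p)\|\mathbf{Dir}(q)).$$
*In particular, if the independent releases $\mathrm{Dir}_{k_j}\circ f_j$ are jointly $(\epsilon,\delta)$-differentially private, then the independent releases $\mathrm{Act}_{\nu(k_j)}\circ f_j$ are jointly $(\epsilon,5.7\delta)$-differentially private.*

*Proof.* Assume $p^{(j)}\ne q^{(j)}$ for some $j$, since otherwise there is nothing to prove. Let $L_A$ and $L_D$ be the two total privacy losses. Privacy losses add over independent releases, so Theorem 3 gives $L_A\preceq_5L_D$.

The logarithm of a gamma variable with shape $z$ has the positive log-concave density $\exp(zx-e^x)/\Gamma(z)$. By (15), $L_D$ is a nonconstant affine function of independent variables of this kind. Convolutions and tail integrals of log-concave densities are log-concave [20]. Hence $\bar F(y):=\mathbb P(L_D\ge y)$ is positive, strictly decreasing, and log-concave.

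Fix $x\in\mathbb R$. A supporting line of $\log\bar F$ at $x$ provides $\lambda>0$ with $\bar F(y)\le\bar F(x)e^{-\lambda(y-x)}$ for all $y$. For $c=x-5/\lambda$, Markov's inequality gives
$$\mathbb P(L_A\ge x)\le\Big(\frac\lambda5\Big)^5\mathbb Eg_c(L_D)=\Big(\frac\lambda5\Big)^5\int_c^\infty5(y-c)^4\bar F(y)\,dy\le C\,\bar F(x).$$
Substituting this into (4) proves the first inequality.

For $\alpha=1+t>1$, the second inequality follows from $e^{tx}=\frac{t^6}{5!}\int_{\mathbb R}e^{tc}g_c(x)\,dc$. For $\alpha=1$, it follows from (17). Finally, $\nu(k_j)$ always satisfies (13) by (3), and symmetry of adjacency gives the last claim. ∎

**Remark.** No converse holds with any constant. Suppose, as in [1], that adjacent inputs give policies with entries at least $\eta$ and Euclidean distance at most $d$. Each action has likelihood ratio at most $1+d/\eta$, so action sharing is $(\epsilon,0)$-differentially private with $\epsilon=\lceil k+1\rceil\log(1+d/\eta)$. In contrast, the loss (15) is unbounded above whenever $p\ne q$, so the Dirichlet mechanism needs $\delta>0$ at every $\epsilon$.

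## 5 Numerical Results

This section evaluates the formulas above; it involves no training experiments. We use one of the schedules of [1], which starts at $k=5$ and repeatedly multiplies $k$ by $0.3$.

Near the uniform policy, (8) shows that a Dirichlet demonstration has, to leading order, the Rényi divergence of $k+m\,v(k/m)$ actions. The table reports this cost for $m=6$, together with the value $\nu(k)$ and the smallest possible cost $\kappa(k)$.

| $k$ | Actions needed for equal accuracy | Smallest cost in actions | Cost near the uniform policy, $m=6$ |
|---|---|---|---|
| $5$ | $6.00$ | $6.13$ | $9.00$ |
| $1.5$ | $2.60$ | $2.86$ | $6.45$ |
| $0.45$ | $1.62$ | $2.12$ | $6.05$ |
| $0.135$ | $1.24$ | $2.01$ | $6.00$ |
| $k\to0$ | $1$ | $2$ | $6$ |

The Dirichlet mechanism becomes less efficient along the schedule. As $k\to0$, a demonstration of a nearly uniform policy has the accuracy of one action and the privacy cost of $m$ actions. This also shows that the term $1/(4\rho)$ in (13) has the correct order in $\rho$.

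A second calculation shows that $C$ cannot be replaced by $1$ in Theorem 4. Take $m=k=2$, $p=(\frac12-s,\frac12+s)$, and $q=(\frac12+s,\frac12-s)$. At $\epsilon=0$, three actions give $\delta_0=3s-4s^3$. The Dirichlet demonstration gives
$$\delta_0=4s\int_{1/2}^1\log\frac{x}{1-x}\,dx+o(s)=4s\log2+o(s).$$
Any valid constant is therefore at least $3/(4\log2)>1.08$. In particular, the three actions are not a post-processing of the Dirichlet demonstration, even for this single pair of policies.

## 6 Conclusions and Discussions

A teacher that shares Dirichlet demonstrations can keep their mean and covariance and lower its Rényi privacy loss by sharing actions instead. The sharp exchange rate is $\frac{k^2}{2}\psi'(k/2)$. The same replacement preserves every $(\epsilon,\delta)$ guarantee up to a factor in $\delta$ whose best value lies between $1.08$ and $5.7$. We have not determined that value.

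The results have two further limits. First, we match accuracy through the first two moments. The thresholded student loss of [1] depends on more than these moments. An empirical frequency can also have zero entries, which makes it unsuitable, without smoothing, for users who take logarithms of the output.

Second, Theorem 4 concerns queries fixed in advance. For a student whose observations depend on earlier demonstrations, Theorem 1 and adaptive Rényi composition [8] show that action sharing respects any budget obtained by summing per-demonstration Rényi guarantees. We do not prove an adaptive version of the factor $5.7$.

## 7 Related Works

The Dirichlet mechanism was introduced in [2], and $(\epsilon,\delta)$ guarantees under further adjacency relationships appear in [1, 4]. Rényi guarantees for Dirichlet sampling are given by Geumlek, Song, and Chaudhuri [5], Ponnoprat [6], and Zhou and Liu [7]. These works bound or evaluate the loss of the Dirichlet draw itself. We know of no earlier result that improves that loss for every pair of inputs and every order while preserving the mean and covariance. When the sample size is public, a Dirichlet posterior draw is $\mathrm{Dir}_k$ applied to the posterior mean with a fixed $k$, so our theorems cover that setting too.

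Sampling is not new as a privacy mechanism. Examples include the smoothed-histogram sampler of Wasserman and Zhou [11] and the Poisson binomial mechanism of Chen, Özgür, and Kairouz [10], who compare it with Gaussian noise. Kaissis et al. [21] study comparisons of mechanisms across entire privacy profiles.

The similarity of Dirichlet and multinomial moments underlies Rubin's Bayesian bootstrap [12]. The reversal of $p$ and $q$ is familiar, at the level of large-deviation rates, from the inverse Sanov theorem of Ganesh and O'Connell [13]. Theorem 1 is a sharp inequality with this reversal at every finite concentration and every order $\alpha\ge1$.

Several of our tools are classical. Theorem 2 adapts the Chapman–Robbins bound [14] and the characterization of equality in the Cramér–Rao inequality [15]. Comparison with compound Poisson laws follows the approach of Pinelis and Utev [18], and the interpolation in Lemma 2 is due to Houdré, Pérez-Abreu, and Surgailis [19]. The passage from truncated moments to log-concave tails, including the form of the constant $C$, is due to Pinelis [16]; see also Bentkus [17]. Properties like those in Lemma 1 are known from work on completely monotonic polygamma expressions, for instance by F. Qi.

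## 8 Appendix

### 8.1 Proof of Lemma 1

With $x=t/2$, we have $h(t)=x+x\coth x$. Thus $h(0)=1$, $h'(0)=1/2$, and
$$h''(t)=\frac{x\cosh x-\sinh x}{2\sinh^3x}.$$
We claim that $h''(t)\ge e^{-t}/6$, which is equivalent to $3(x\cosh x-\sinh x)\ge e^{-2x}\sinh^3x$. Both sides vanish at zero. The derivative of the left side is $3x\sinh x$. The derivative of the right side is at most
$$3e^{-2x}\sinh^2x\cosh x=\tfrac34(1-e^{-4x})\sinh x\le3x\sinh x.$$
This proves the claim, and hence the convexity of $h$.

Integrating (1) by parts twice gives
$$v(z)=\frac12+\int_0^\infty e^{-zt}h''(t)\,dt.$$
So $v$ is the Laplace transform of a positive measure on $[0,\infty)$. It is therefore decreasing and, by Hölder's inequality, log-convex. The bound on $h''$ gives (5). ∎

### 8.2 Proof of Lemma 2

The functions $g_c$ are nondecreasing and closed under translation, so it suffices to treat centered variables. For $s\in[0,1]$, let $Y_s$ be centered and infinitely divisible, with no Gaussian part and Lévy measure $(1-s)\Pi_0+s\Pi_1$. We claim that
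$$\mathbb Eg(Y_1)-\mathbb Eg(Y_0)=\int_0^1\mathbb E\!\int\big[g(Y_s+x)-g(Y_s)-xg'(Y_s)\big](\Pi_1-\Pi_0)(dx)\,ds.$$
For $g(x)=e^{i\tau x}$, this follows by differentiating the Lévy–Khintchine formula in $s$. Fourier inversion extends it to smooth compactly supported $g$.

To reach $g=g_c$, mollify and truncate, keeping the approximants and their first two derivatives bounded by a fixed polynomial. Dominated convergence applies because each moment of $Y_s$ is bounded uniformly in $s$, and $\int|x|^j\,d(\Pi_0+\Pi_1)<\infty$ for all $j\ge2$.

For $g=g_c$, the bracket equals $\varphi_{c-Y_s}(x)$. The right side is then nonnegative by assumption. ∎

### 8.3 Proof of Lemma 3

Suppose first that $c\ge0$. Then $\varphi_c=g_c$ and $\varphi_c(-b)=0$. The bound $\omega_z(y)\ge\frac12ye^{-y}$ and Jensen's inequality give
$$I_{z,c}(a)\ge\tfrac12a^2R_c(2a)=\tfrac18g_c(2a)\ge4g_c(a).$$
This suffices because $\gamma<4$.

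Now suppose that $c<0$. Then $\varphi_c(x)=10|c|^5\varphi(x/|c|)$, where $\varphi(x):=((1+x)_+^5-1-5x)/10$. After rescaling $a$ and $b$, we may replace $\varphi_c$ and $R_c$ by $\varphi$ and $R(x):=\varphi(x)/x^2$. We write $I_z$ for the corresponding integral. Explicitly,
$$R(x)=1+x+\frac{x^2}2+\frac{x^3}{10}\quad(x\ge-1),\qquad R(-x)=\frac{5x-1}{10x^2}\quad(x\ge1).$$
Set
$$\beta:=\frac b{1+b},\qquad A:=\int_0^\infty R(ay)\,ye^{-y}\,dy=1+2a+3a^2+\tfrac{12}5a^3.$$

**Step 1: $I_z(a)\ge\frac\gamma2a^2A$.** Both $R(ay)$ and $\omega_z(y)/(ye^{-y})$ are nondecreasing in $y$. Chebyshev's association inequality for the probability density $ye^{-y}$, together with (12), gives $I_z(a)\ge v(z)a^2A$. By (5) and $z\le k$, we have $v(z)\ge\gamma/2$.

**Step 2: $I_{z'}(-b)\ge\frac\gamma2\beta^2$.** We first show that
$$R(-x)\ge e^{-x}\Big(1+\frac{x^3}{30}\Big)\qquad(x\ge0).\tag{18}$$
For $x\le1$, bounding $e^{-x}$ above by its fourth Taylor polynomial gives
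$$R(-x)-e^{-x}\ge\frac{x^3}{30}\Big(2-\frac{5x}4\Big).$$
The inequality $2-5x/4\ge e^{-x}$ holds at $0$ and $1$, and hence on $[0,1]$ by convexity.

For $x\ge1$, we have $R(-x)\ge2/(5x)$, so it suffices that $12e^x\ge30x+x^4$. Write $x=1+s$. Using $12e>32$ and the fourth Taylor polynomial of $e^s$,
$$12e^x-30x-x^4\ge1-2s+10s^2+\tfrac43s^3+\tfrac13s^4>0.$$
This proves (18).

Integrate (18) at $x=by$ against $\omega_{z'}$. Use (12) for the first term and $\omega_{z'}(y)\ge\frac12ye^{-y}$ for the second. Since $z'(1+b)+1\le(k+1)(1+b)$, the bound (5) gives
$$\frac{I_{z'}(-b)}{\beta^2}\ge v(z'(1+b))+\frac25\beta^3\ge\frac12+\frac1{k+1}\Big(\frac{1-\beta}6+\frac25\beta^3\Big).$$
By AM–GM, $\frac25\beta^3+\frac1{48}+\frac1{48}\ge3\beta/5760^{1/3}\ge\beta/6$. The last parenthesis is therefore at least $1/8$, as required.

**Step 3: $bR(-b)\le\beta-\beta^3/2$.** For $b\le1$,
$$\beta-bR(-b)=\frac{\beta^3}{10}(1+b)^2(5-4b+b^2)\ge\frac{\beta^3}2,$$
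because $(1+2b)(5-4b+b^2)=5+b(2-b)(3-2b)\ge5$. For $b\ge1$,
$$\beta-\frac{\beta^3}2-bR(-b)=\frac{1-\beta}{10\beta}\big(5\beta^3+5\beta^2-5\beta+1\big).$$
The cubic equals $3/8$ at $\beta=1/2$ and increases on $[1/2,1]$, so the right side is nonnegative.

**Step 4: conclusion.** We have
$$\frac{b\varphi(a)+a\varphi(-b)}{a+b}=\frac{a\beta}{a+\beta-a\beta}\big(aR(a)+bR(-b)\big).$$
By Steps 1–3, it suffices to show that
$$E:=(a^2A+\beta^2)(a+\beta-a\beta)-a\beta\big(2aR(a)+2\beta-\beta^3\big)\ge0.$$
With $d:=a-\beta$, expansion gives
$$\begin{aligned}E&=(a+\beta)d^2+a(2a^2+a\beta+\beta^2)d+\big(3-\tfrac45\beta\big)a^5+a\beta^4+\tfrac{12}5(1-\beta)a^6\\&\ge(a+\beta)d^2+a(2a^2+a\beta+\beta^2)d+a(a^4+\beta^4).\end{aligned}$$
If $a\ge\beta$, every term is nonnegative. Otherwise, put $r=a/\beta<1$. Viewed as a quadratic in $d$ with its coefficients held fixed, the last expression has discriminant
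$$a\beta^5\big[r(2r^2+r+1)^2-4(1+r)(1+r^4)\big]=a\beta^5(5r^3+2r^2-3r-4).$$
This is negative because $5r^3+2r^2\le7r<3r+4$. Hence $E\ge0$. ∎
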